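# Differentiability of the metric projection onto a closed set with smooth strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbf R^n$ be a closed set, not necessarily convex, which is a disjoint union of countably many manifolds (strata) of class $p\ge2$. We show that on a dense open set $W$ the metric projection $P$ onto $K$ is single-valued, of class $p-1$, and locally confined to one stratum. We give a necessary and sufficient condition for the complement of $W$ to have Lebesgue measure zero. For a convex set whose strata are given by the dimension of the normal cone, the condition is that the external angle be continuous almost everywhere on each stratum. This extends a theorem of Šilhavý, who assumed convexity and continuity of the normal cones everywhere. The condition follows from Verdier regularity; in particular, the medial axis of a closed set with a Verdier stratification of class 2 has a null closure. For $n\ge3$ we determine exactly which moduli may replace the linear one in Verdier's condition, both for closed sets and for convex sets. Whitney regularity is not enough: we construct a closed convex set in $\mathbf R^3$ with Whitney regular strata of class $\infty$ for which $P$ is not differentiable throughout any open set of full measure. This also answers a question of Šilhavý in the negative.

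**MSC 2020.** 26B25 Primary, 49J52, 52A20, 58A35.

**Keywords.** Metric projection, normal cone, stratification, Verdier condition, medial axis.

## Contents

1. Introduction
2. The general theory
3. Strata with a Verdier modulus
4. Projection onto a convex set with an unstable edge
5. Projection onto a union of curves
6. References

# Chapter 1. Introduction

Fix a nonempty closed set $K\subset\mathbf R^n$. For $x\in\mathbf R^n$ let $d(x)$ be the euclidean distance from $x$ to $K$ and put
$$\Pi(x)=\{y\in K:|x-y|=d(x)\}.$$
When $\Pi(x)$ has one element, we denote it by $P(x)$ and call $P$ the metric projection. The remaining points $x$ form the medial axis of $K$, which is empty for convex $K$. We ask when $P$ is smooth on an open set of full measure.

Holmes [11] and Fitzpatrick & Phelps [7] treated convex sets with smooth boundary. Šilhavý [16] admitted edges and vertices. To state his result, define the (proximal) normal cone at $y\in K$ by
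$$\operatorname{Nor}^+(K,y)=\{z:y\in\Pi(y+\lambda z)\text{ for some }\lambda>0\};$$
for convex $K$ it is the usual normal cone. Let $T_r$ be the set of $y\in K$ where this cone has dimension $r$. We write $\operatorname{Tan}(S,y)$ and $\operatorname{Nor}(S,y)$ for the tangent and normal spaces of a manifold $S$. Manifolds are embedded and without boundary, and $2\le p\le\infty$. For convex $K$, the hypotheses of [16] are the following.

* $\mathbf A_r$: the set $T_r$ is empty or an $n-r$ dimensional manifold of class $p$.
* $\mathbf B_r$ at $y\in T_r$: for each $z$ in the relative interior of $\operatorname{Nor}^+(K,y)$, every $z'\in\operatorname{Nor}(T_r,y')$ with $y'\in T_r$ and $(y',z')$ close enough to $(y,z)$ belongs to $\operatorname{Nor}^+(K,y')$.

Theorem 1.6 of [16] says that if $K$ is convex, and $\mathbf A_r$ and $\mathbf B_r$ hold for all $r$ and at all points, then $P$ is of class $p-1$ on the union of the interiors of the sets $P^{-1}(T_r)$, and this union has a null complement. It is asked there whether $\mathbf B_r$ follows from $\mathbf A_r$ and convexity.

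Two other lines of work are close. In optimization, $P$ is known to be smooth near $y+z$ for small $z$ in the relative interior of the normal cone, provided that $K$ is prox-regular and partly smooth at $y$; see Hare & Lewis [9], Drusvyatskiy & Lewis [5] and Hang & Sarabi [8]. Partial smoothness includes continuity of the normal cone as a hypothesis. The results showing that this situation is generic assume semialgebraic or o-minimal data [1, 4, 3].

In the theory of distance functions, Crasta & Malusa [2] proved that the medial axis of a bounded domain of class 2 has a null closure. Under more smoothness the closure is rectifiable (Mantegazza & Mennucci [13]) and of finite $n-1$ dimensional measure (Li & Nirenberg [12]). These theorems concern smooth boundaries or submanifolds.

We drop convexity, prox-regularity and o-minimality, and keep only the smoothness of the pieces.

**1.1 Assumption A.** $K$ is the union of countably many pairwise disjoint manifolds of class $p$, called strata.

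Neither local finiteness nor a frontier condition is required. For a stratum $S$, let $W_S$ be the set of points having a neighborhood on which $\Pi$ is single-valued with values in $S$. Put
$$W=\bigcup_SW_S,\qquad E=\mathbf R^n\setminus W .$$
The closed set $E$ contains the closure of the medial axis. If $K$ is convex and the strata are the sets $T_r$, then $W$ is the open set of [16].

Let $\pi$ be the nearest point map onto $S$, defined near $S$. For $y\in S$ let $H(y)$ be the set of all limits
$$u=\lim_j\frac{w_j-\pi w_j}{|w_j-\pi w_j|},\qquad w_j\in K\setminus S,\quad w_j\to y .$$
These unit vectors lie in $\operatorname{Nor}(S,y)$ and generate the fiber of Hironaka's normal cone [10]. Let $\Omega(y)$ be the interior, possibly empty, of $\operatorname{Nor}^+(K,y)$ in $\operatorname{Nor}(S,y)$.

**1.2 Definition.** A point $y\in S$ is *stable* if $z\cdot u\le0$ for all $z\in\Omega(y)$ and $u\in H(y)$.

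The main result is as follows.

**1.3 Theorem.** *Let $K$ be a nonempty closed set satisfying* **A**. *Then*

(i) *$W$ is open and dense, and $P$ is of class $p-1$ on $W$;*

(ii) *$E$ has Lebesgue measure zero if and only if, for every stratum $S$, almost every point of $S$ is stable with respect to the Hausdorff measure $\mathscr H^{\dim S}$.*

The derivative of $P$ on $W$ is given by (2.3.1) below. The necessity in (ii) concerns the set $W$; we do not claim that $P$ is nonsmooth at every point of $E$. In the convex case $W$ has an intrinsic description, and the criterion involves only one scalar function. This is the external angle $\gamma(y)$, the fraction of the unit ball of $\operatorname{Nor}(T_r,y)$ occupied by $\operatorname{Nor}^+(K,y)$.

**1.4 Corollary.** *Let $K$ be convex, let $\mathbf A_r$ hold for all $r$, and take the $T_r$ as strata. Then $W$ is the set of all points near which $P$ is of class 1 and of constant rank. The following are equivalent:*

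(i) *$E$ has Lebesgue measure zero;*

(ii) *for each $r$, $\mathbf B_r$ holds at $\mathscr H^{n-r}$ almost every point of $T_r$;*

(iii) *for each $r$, the function $\gamma|T_r$ is continuous at $\mathscr H^{n-r}$ almost every point.*

We next derive stability from a condition on how the strata fit together. Let $Q(y)$ be the orthogonal projection onto $\operatorname{Tan}(S,y)$, and let $\mu:(0,\infty)\to(0,\infty)$ be nondecreasing.

**1.5 Assumption $\mathbf V_\mu$.** For each stratum $S$ and each point of $S$ there are a neighborhood $U$ of the point and a constant $L$ such that
$$|Q(\pi w)v|\le L\,\mu(|w-\pi w|)\,|v|\qquad\text{for all } w\in U\cap K\setminus S,\ v\in\operatorname{Nor}^+(K,w).$$

For $\mu(t)=t$ this is a proximal version of the strong (a) regularity of Davis, Drusvyatskiy & Jiang [3]. It holds for every locally finite decomposition satisfying Verdier's condition [18]. That condition requires, locally near each point of $S$ and for each other stratum $S'$, that
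$$\operatorname{dist}(b,\operatorname{Tan}(S',w))\le L|w-y|$$
for $y\in S$, $w\in S'$ and unit $b\in\operatorname{Tan}(S,y)$. To deduce $\mathbf V_\mu$, take $y=\pi w$ and use $v\perp\operatorname{Tan}(S',w)$.

A set is called countably $n-1$ rectifiable if it is covered by countably many Lipschitz images of subsets of $\mathbf R^{n-1}$.

**1.6 Theorem.** *Let* **A** *and $\mathbf V_\mu$ hold, and suppose that either*

(I) $\limsup_{t\downarrow0}\mu(t)/t<\infty$, *or*

(II) *$K$ is convex and* $\liminf_{t\downarrow0}\mu(t)/t<\infty$.

*Then every point of $K$ is stable, and $E$ has Lebesgue measure zero.*

*Suppose in addition that the dimension of each cone $\operatorname{Nor}^+(K,y)$ is either 0 or the codimension of the stratum containing $y$, and that $p\ge3$ or $K$ is convex. Then $E$ is countably $n-1$ rectifiable.*

The additional hypotheses hold automatically in the setting of Corollary 1.4. The first assertion applies, for example, to any image of a closed semialgebraic set under a diffeomorphism of $\mathbf R^n$ of class $p$, since Verdier stratifications exist for semialgebraic sets [18] and are preserved by such maps.

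Neither (I) nor (II) can be weakened. Recall that a decomposition is Whitney regular if, whenever $w_j\in S'$ and $y_j\in S\ne S'$ converge to the same point of $S$, the angle between $w_j-y_j$ and $\operatorname{Tan}(S',w_j)$ tends to zero.

**1.7 Theorem.** *Let $n\ge3$.*

(i) *If $\mu(t)/t\to\infty$ as $t\downarrow0$, there is a closed convex set in $\mathbf R^n$ satisfying all $\mathbf A_r$ with $p=\infty$, whose strata $T_r$ are Whitney regular and satisfy $\mathbf V_\mu$, and for which the points where $P$ is not differentiable have a closure of positive measure.*

(ii) *If $\limsup_{t\downarrow0}\mu(t)/t=\infty$, there is a closed set in $\mathbf R^n$ satisfying* **A** *with $p=\infty$ and $\mathbf V_\mu$, whose medial axis has a closure of positive measure.*

Thus $\mathbf B_r$ does not follow from the other hypotheses of [16], and the theorem there is false without it. For convex sets satisfying all $\mathbf A_r$, a modulus $\mu$ either forces $E$ to be countably $n-1$ rectifiable or allows $E$ to have positive measure.

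Some ideas are borrowed. The use of the normal bundle, the formula for $\mathrm DP$ and the fiberwise measure argument come from [16]. Invariance of domain is used for projections onto submanifolds by Dudek & Holly [6]. Orro & Trotman [14] identified Hironaka's cone with the tangent cone of a normal slice for Verdier stratifications, which gives stability in that case. We give a direct proof that also covers case (II) and decompositions that are not locally finite. Whitney regular sets for which such continuity properties fail at a point appear in Trotman & Valette [17]; in our example the set is convex and the failure has positive measure along the edge. Cantor sets of positive measure are used in [13] to produce a large cut locus for a boundary of class $C^{1,1}$.

# Chapter 2. The general theory

Assumption **A** is in force throughout Chapters 2 and 3.

## 2.1 Properties of nearest points

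For $y\in K$ put $\Delta(y)=\{z:y\in\Pi(y+z)\}$.

**2.1.1 Proposition.**

(i) *A vector $z$ belongs to $\Delta(y)$ if and only if*
$$2z\cdot(w-y)\le|w-y|^2\qquad\text{for all }w\in K.\tag{2.1.1}$$
*Hence $\Delta(y)$ is closed, convex and contains $0$, and $\operatorname{Nor}^+(K,y)$ is the increasing union of the sets $\lambda\Delta(y)$, $\lambda>0$. If $K$ is convex, then $\Delta(y)=\operatorname{Nor}^+(K,y)$.*

(ii) *If $\lambda z\in\Delta(y)$ for some $\lambda>1$, then $\Pi(y+z)=\{y\}$.*

(iii) *If $x_j\to x$ and $w_j\in\Pi(x_j)$, then $w_j$ is bounded and its cluster points lie in $\Pi(x)$.*

(iv) *Let $d$ be differentiable at $x$. If $x\in K$, then $\nabla d(x)=0$. If $x\notin K$ and $w\in\Pi(x)$, then $\nabla d(x)$ is a unit vector in $\operatorname{Nor}^+(K,w)$.*

(v) *The medial axis is countably $n-1$ rectifiable.*

**Proof** For (i) and (ii), expand the squares. For convex $K$, applying (2.1.1) along the segment from $y$ to $w$ gives $z\cdot(w-y)\le0$. Item (iii) follows from the continuity of $d$. For (iv), use $d\ge0$ in the first case. In the second, $d\le|\cdot-w|$ with equality at $x$, so $\nabla d(x)=(x-w)/|x-w|$.

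For (v), the function $|x|^2-d(x)^2=\sup_{w\in K}(2x\cdot w-|w|^2)$ is convex, and its subdifferential at $x$ contains $2\Pi(x)$. By Zajíček's theorem [19], the points of nondifferentiability of a finite convex function on $\mathbf R^n$ are covered by countably many Lipschitz hypersurfaces. □

## 2.2 The normal bundle of a stratum

Fix a stratum $S$ of dimension $k$ and codimension $r$. Let $R(y)=\mathbf 1-Q(y)$, and let $B$ be the second fundamental form of $S$. For $z\in\operatorname{Nor}(S,y)$ define a symmetric transformation $C(y,z)$ of $\operatorname{Tan}(S,y)$ by
$$c\cdot C(y,z)b=z\cdot B(y)(b,c).$$
The normal bundle
$$\mathscr M=\{(y,z):y\in S,\ z\in\operatorname{Nor}(S,y)\}$$
is an $n$ dimensional manifold of class $p-1$. Put $\Phi(y,z)=y+z$. By (2.1.1) we have $\Delta(y)\subset\operatorname{Nor}(S,y)$.

**2.2.1 Lemma.** *Let $(y,z)\in\mathscr M$.*

(i) *If $\mathbf 1-C(y,z)$ is invertible, then $\Phi$ is a diffeomorphism of class $p-1$ near $(y,z)$. The first component of its local inverse has derivative $[\mathbf 1-C(y,z)]^{-1}Q(y)$ at $y+z$.*

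(ii) *If $z\in\Delta(y)$, then $\mathbf 1-C(y,z)$ is positive semidefinite. If $\lambda z\in\Delta(y)$ for some $\lambda>1$, it is positive definite.*

**Proof** (i): This is the computation of [16; Lemma 2.3.3]. Let $(b,\alpha)$ be the velocity at $(y,z)$ of a curve $(y(s),z(s))$ in $\mathscr M$. Differentiating $z(s)\cdot c(y(s))=0$ for tangential vector fields $c$ gives $Q(y)\alpha=-C(y,z)b$. Thus $(b,R(y)\alpha)$ are linear coordinates on the tangent space of $\mathscr M$, and
$$\mathrm D\Phi(y,z)(b,\alpha)=[\mathbf 1-C(y,z)]b+R(y)\alpha .$$
The inverse function theorem applies.

(ii): Let $a$ be a curve of class 2 in $S$ with $a(0)=y$ and $\dot a(0)=b$. The function $\frac12|a(s)-y-z|^2$ has a minimum at $0$, where its second derivative is $|b|^2-b\cdot C(y,z)b$. This gives the first assertion. Applied to $\lambda z$, it gives $C(y,z)\le\lambda^{-1}\mathbf 1$. □

We use three nested subsets of $\mathscr M$:

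* $\mathscr N=\{(y,z)\in\mathscr M:z\in\Delta(y)\}$, which is closed in $\mathscr M$;
* $\mathscr N'$, the set of $(y,z)$ such that $z$ is interior to $\Delta(y)$ in $\operatorname{Nor}(S,y)$;
* $\mathscr N^\circ$, the interior of $\mathscr N$ in $\mathscr M$.

Clearly $\mathscr N^\circ\subset\mathscr N'\subset\mathscr N$.

## 2.3 The derivative of P

**2.3.1 Theorem.** *For $(y,z)\in\mathscr N$ and $x=y+z$ the following are equivalent:*

(i) $x\in W_S$;

(ii) $(y,z)\in\mathscr N^\circ$;

(iii) *the following three conditions hold:*

* (a) $\Pi(x)=\{y\}$;
* (b) *$\mathbf 1-C(y,z)$ is positive definite;*
* (c) *$z\cdot u<0$ for every $u\in H(y)$.*

*The map $P$ is of class $p-1$ on $W_S$, and there*
$$\mathrm DP(x)=[\mathbf 1-C(y,x-y)]^{-1}Q(y),\qquad y=P(x).\tag{2.3.1}$$

**Proof** (i) ⇒ (ii): By Proposition 2.1.1(iii), $P$ is continuous on $W_S$. So $x'\mapsto(P(x'),x'-P(x'))$ is a continuous injection of the open set $W_S\subset\mathbf R^n$ into the $n$ dimensional manifold $\mathscr M$. By invariance of domain its image is open. The image lies in $\mathscr N$ and contains $(y,z)$.

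(ii) ⇒ (iii): We have $\lambda z\in\Delta(y)$ for some $\lambda>1$. Proposition 2.1.1(ii) and Lemma 2.2.1(ii) give (a) and (b).

Let $u\in H(y)$. Choose $w_j\in K\setminus S$ tending to $y$ and write
$$w_j=y_j+t_ju_j,\qquad y_j=\pi w_j,\quad t_j>0,\quad|u_j|=1,\tag{2.3.2}$$
so that $y_j\to y$, $t_j\to0$ and $u_j\to u$. Take $\varepsilon>0$ with $(y,z+\varepsilon u)\in\mathscr N^\circ$. Then $z_j=R(y_j)(z+\varepsilon u)$ lies in $\Delta(y_j)$ for large $j$, and (2.1.1) gives $2z_j\cdot u_j\le t_j$. In the limit, $z\cdot u\le-\varepsilon$.

(iii) ⇒ (i): Let $x_j\to x$ and $w_j\in\Pi(x_j)$. By (a), $w_j\to y$. Suppose that $w_j\notin S$ along a subsequence. Write $w_j$ as in (2.3.2) and pass to a further subsequence with $u_j\to u\in H(y)$. Since $y_j\in K$, we have $|x_j-w_j|\le|x_j-y_j|$, that is,
$$2(x_j-y_j)\cdot u_j\ge t_j .$$
Hence $z\cdot u\ge0$, contrary to (c).

Therefore $w_j\in S$ for large $j$. The pairs $(w_j,x_j-w_j)$ then lie in $\mathscr M$, tend to $(y,z)$, and are mapped to $x_j$ by $\Phi$. By (b) and Lemma 2.2.1(i), $w_j=\hat y(x_j)$ for large $j$, where $\hat y$ is the first component of the local inverse of $\Phi$. As the sequences were arbitrary, $\Pi(x')=\{\hat y(x')\}$ for all $x'$ near $x$. This proves (i), the smoothness of $P$, and (2.3.1). □

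## 2.4 The exceptional set

A subset of $\mathscr M$ is called null if it is Lebesgue null in every chart. The map $\Phi$ is of class 1, so it sends null sets to null sets.

**2.4.1 Lemma.** *The set $\mathscr N'$ is Borel, and $\mathscr N\setminus\mathscr N'$ is null. Conditions* (a) *and* (b) *of Theorem 2.3.1 hold at every point of $\mathscr N'$.*

**Proof** If $r=0$, then $\mathscr N'=\mathscr N$. Otherwise trivialize $\mathscr M$ locally by an orthonormal normal frame $e_1,\dots,e_r$ of class $p-1$. By convexity of $\Delta(y)$, a pair $(y,z)$ lies in $\mathscr N'$ if and only if, for some positive integer $m$, all pairs $(y,z\pm e_i/m)$ lie in $\mathscr N$. So $\mathscr N'$ is Borel.

Each fiber of $\mathscr N\setminus\mathscr N'$ is the boundary of a convex subset of $\mathbf R^r$, hence null, and Fubini's theorem applies. Finally, if $(y,z)\in\mathscr N'$, then $\lambda z\in\Delta(y)$ for some $\lambda>1$, which gives (a) and (b). □

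**2.4.2 Proof of Theorem 1.3.** (i): Only the density remains to be shown. Each stratum is a countable union of compact sets $A$. The sets $\{x:\Pi(x)\cap A\ne\emptyset\}$ are closed and together cover $\mathbf R^n$. By Baire's theorem, any nonempty open set contains a nonempty open set $U$ with $U\subset\Phi(\mathscr N)$ for some stratum $S$. By Lemma 2.4.1 there is $(y,z)\in\mathscr N'$ with $x=y+z\in U$.

Let $(y',z')\in\mathscr M$ be close to $(y,z)$. Then $x'=y'+z'$ lies in $U$, so it has a nearest point $w\in S$. By (a), the pair $(w,x'-w)$ is close to $(y,z)$. By (b), $\Phi$ is injective near $(y,z)$, so $w=y'$. Thus $(y,z)\in\mathscr N^\circ$, and $x\in W$.

(ii): Theorem 2.3.1 and the disjointness of the strata give
$$E=\bigcup_S\Phi(\mathscr N\setminus\mathscr N^\circ),\tag{2.4.1}$$
where $\mathscr N$ and $\mathscr N^\circ$ are formed for each $S$. The set $\mathscr N\setminus\mathscr N'$ is null, and $\Phi$ is a local diffeomorphism at each point of $\mathscr N'$. Hence $E$ is null if and only if the Borel set $\mathscr N'\setminus\mathscr N^\circ$ is null for every $S$.

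By Theorem 2.3.1 and Lemma 2.4.1, the fiber of this set over $y$ is
$$\{z\in\operatorname{int}\Delta(y):z\cdot u\ge0\text{ for some }u\in H(y)\},$$
with the interior taken in $\operatorname{Nor}(S,y)$. If $y$ is stable, the fiber is empty: for $z\in\Omega(y)$ and $u\in H(y)$ we have $z+\varepsilon u\in\Omega(y)$ for small $\varepsilon>0$, so $z\cdot u\le-\varepsilon$.

If $y$ is not stable, there are $z\in\Omega(y)$ and $u\in H(y)$ with $z\cdot u>0$. The vertices of a small simplex surrounding $z$ lie in a single set $\lambda\Delta(y)$, so $z/\lambda\in\operatorname{int}\Delta(y)$. The fiber then contains a neighborhood of $z/\lambda$ and has positive measure. Fubini's theorem completes the proof. □

**2.4.3 Proof of Corollary 1.4.** By (2.3.1), $P$ has rank $n-r$ on $W_{T_r}$. Conversely, let $P$ be of class 1 and of constant rank $k$ near $x$. By the rank theorem, $x$ has a neighborhood $U$ such that $P(U)$ is a $k$ dimensional manifold of class 1 and the fibers of $P|U$ are $n-k$ dimensional manifolds. For $y\in P(U)$, the cone $\operatorname{Nor}^+(K,y)$ is orthogonal to $P(U)$ and contains a translate of the fiber over $y$. Its dimension is therefore $n-k$. So $P(U)\subset T_{n-k}$ and $x\in W$.

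For convex $K$, conditions (a) and (b) hold throughout $\mathscr N$, since $\Delta(y)$ is a cone. For $y\in T_r$, the set $\Omega(y)$ is the relative interior of the normal cone, and $\mathbf B_r$ at $y$ says that $\{y\}\times\Omega(y)\subset\mathscr N^\circ$. By Theorem 2.3.1 this means that $z\cdot u<0$ for all $z\in\Omega(y)$ and $u\in H(y)$. As seen in 2.4.2, this is equivalent to the stability of $y$. So (i) and (ii) are equivalent.

It remains to show that $\mathbf B_r$ holds at $y$ if and only if $\gamma|T_r$ is continuous at $y$. We may assume $r\ge1$. Use a normal frame to regard $Z(y')=\operatorname{Nor}^+(K,y')\cap\{|z|\le1\}$ as a convex body in $\mathbf R^r$. We use Blaschke's selection theorem and the continuity of volume in the Hausdorff metric [15; Section 1.8]. As $\mathscr N$ is closed, every limit $Z$ of $Z(y_j)$ with $y_j\to y$ is contained in $Z(y)$.

If $\mathbf B_r$ holds at $y$, then $Z$ contains the interior of $Z(y)$. So $Z=Z(y)$, and $\gamma$ is continuous at $y$. Conversely, if $\gamma$ is continuous at $y$, then $Z$ has the same positive volume as $Z(y)$, so again $Z=Z(y)$. Hence $Z(y')\to Z(y)$ as $y'\to y$. By convexity, every closed ball in the interior of $Z(y)$ lies in $Z(y')$ for $y'$ near $y$. After scaling, this is $\mathbf B_r$ at $y$. □

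# Chapter 3. Strata with a Verdier modulus

In this chapter we prove Theorem 1.6. An open stratum has only stable points and contributes nothing to (2.4.1). We therefore fix a stratum $S$ of codimension $r\ge1$ and a point $y_0\in S$.

## 3.1 Local coordinates

After a rigid motion, $y_0=0$ and $S$ coincides near $0$ with the graph in $\mathbf R^k\times\mathbf R^r$ of a map $g$ of class $p$, with $g(0)=0$ and $\mathrm Dg(0)=0$. Put
$$G(\xi,\eta)=(\xi,g(\xi)+\eta),\qquad y(\xi)=G(\xi,0),\qquad f=d\circ G .$$
We work in a neighborhood of $0$ on which $G$ and $G^{-1}$ have Lipschitz constant at most 2, and on which $G(\xi,\eta)\in S$ only for $\eta=0$. The vectors of $\operatorname{Nor}(S,y(\xi))$ are
$$z(\xi,\zeta)=(-\mathrm Dg(\xi)^{\mathrm T}\zeta,\ \zeta),\qquad\zeta\in\mathbf R^r.$$
Let $\Theta(\xi)$ be the compact set of all limits of $\eta_j/|\eta_j|$, where $(\xi_j,\eta_j)\to(\xi,0)$, $\eta_j\ne0$ and $G(\xi_j,\eta_j)\in K$.

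**3.1.1 Lemma.** *The set $H(y(\xi))$ consists of the normalized vectors $R(y(\xi))(0,\theta)$ with $\theta\in\Theta(\xi)$. If $u$ corresponds to $\theta$, then $z(\xi,\zeta)\cdot u$ has the sign of $\zeta\cdot\theta$.*

**Proof** Let $w_j=G(\xi_j,\eta_j)\to y(\xi)$. The points $y(\xi_j)$ and $\pi w_j$ lie in $S$, tend to $y(\xi)$, and are at distance at most $2|\eta_j|$ from each other. So $R(\pi w_j)(y(\xi_j)-\pi w_j)=o(|\eta_j|)$, and
$$w_j-\pi w_j=R(\pi w_j)(w_j-\pi w_j)=R(y(\xi))(0,\eta_j)+o(|\eta_j|).$$
The map $R(y(\xi))$ is injective on $\{0\}\times\mathbf R^r$, which gives the first assertion. The second follows from $z(\xi,\zeta)\cdot R(y(\xi))(0,\theta)=\zeta\cdot\theta$. □

**3.1.2 Lemma.** *Under $\mathbf V_\mu$ there are $c,\varepsilon>0$ such that*
$$|f(\xi,\eta)-f(\xi',\eta)|\le c\,(\mu(2\rho)+\rho)\,|\xi-\xi'|$$
*whenever $|\xi|,|\xi'|<\varepsilon$, $0<\rho<\varepsilon$ and $|\eta|\le\rho$.*

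**Proof** Let $|\eta|<\rho$, and suppose that $d$ is differentiable at $x=G(\xi,\eta)\notin K$. Take $w\in\Pi(x)$ and $v=\nabla d(x)$, a unit vector of $\operatorname{Nor}^+(K,w)$. Since $|x-w|\le|x-y(\xi)|=|\eta|$, we have
$$|w-\pi w|\le|w-y(\xi)|\le2\rho,\qquad|\pi w-y(\xi)|\le4\rho .$$
The map $Q$ is locally Lipschitz, so $\mathbf V_\mu$ gives
$$|Q(y(\xi))v|\le L\mu(2\rho)+c_1\rho .$$
This also holds if $w\in S$, since then $Q(\pi w)v=0$.

The vectors $\partial G/\partial\xi_i$ at $(\xi,\eta)$ are bounded and tangent to $S$ at $y(\xi)$. Hence $|\nabla_\xi f|\le c(\mu(2\rho)+\rho)$ at $(\xi,\eta)$. At points of differentiability in $K$ the gradient vanishes. The bound thus holds almost everywhere on $\{|\xi|<\varepsilon\}\times\{|\eta|<\rho\}$. As $f$ is Lipschitz, the assertion follows by Fubini's theorem and continuity. □

## 3.2 Stability and rectifiability

**3.2.1 Proposition.** *Assume $\mathbf V_\mu$ and either* (I) *or* (II). *There is $\kappa>0$ such that for all $\xi,\xi'$ near $0$:*

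(i) *$y(\xi)$ is stable;*

(ii) *for each $\theta\in\Theta(\xi)$ there is $\theta'\in\Theta(\xi')$ with $|\theta-\theta'|\le4\kappa|\xi-\xi'|$.*

**Proof** Call $\rho\in(0,\varepsilon)$ admissible if $\mu(2\rho)\le M\rho$. Choose $M$ so that all small $\rho$ are admissible in case (I), and so that there are arbitrarily small admissible $\rho$ in case (II). With $\kappa=c(M+1)$, Lemma 3.1.2 gives
$$|f(\xi,\rho\theta)-f(\xi',\rho\theta)|\le\kappa\rho|\xi-\xi'|\qquad(\rho\text{ admissible},\ |\theta|=1).\tag{3.2.1}$$

Let $\theta\in\Theta(\xi)$ arise from the sequence $(\xi_j,\eta_j)$, and put $\theta_j=\eta_j/|\eta_j|$. In case (I) let $\rho_j=|\eta_j|$. In case (II) let $\rho_j$ be any admissible number not exceeding $|\eta_j|$. In both cases $\rho_j$ is admissible for large $j$ and $G(\xi_j,\rho_j\theta_j)\in K$. Indeed, in case (II) this point lies on the segment joining $y(\xi_j)$ to $G(\xi_j,\eta_j)$. Therefore
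$$f(\xi,\rho_j\theta)\le\rho_j\big(\kappa|\xi-\xi_j|+|\theta-\theta_j|\big)=o(\rho_j).\tag{3.2.2}$$

(i): By (3.2.2), $K$ contains points $y(\xi)+\rho_j(0,\theta)+o(\rho_j)$. Inserting them in (2.1.1), we get $\zeta\cdot\theta\le0$ whenever $z(\xi,\zeta)\in\operatorname{Nor}^+(K,y(\xi))$. Now use Lemma 3.1.1.

(ii): We may assume $\kappa|\xi-\xi'|\le1/4$. By (3.2.1) and (3.2.2),
$$f(\xi',\rho_j\theta)\le\rho_j\big(\kappa|\xi-\xi'|+o(1)\big).$$
Let $G(\xi_j',\eta_j')$ be a point of $K$ nearest to $G(\xi',\rho_j\theta)$. Then $(\xi'_j,\eta_j')\to(\xi',0)$ and $|\eta_j'/\rho_j-\theta|\le2\kappa|\xi-\xi'|+o(1)$. Along a subsequence, $\eta_j'/\rho_j$ converges to some $\theta''$ with $|\theta''-\theta|\le2\kappa|\xi-\xi'|\le1/2$. The vector $\theta'=\theta''/|\theta''|$ lies in $\Theta(\xi')$, and $|\theta'-\theta|\le2|\theta''-\theta|$. □

**3.2.2 Proof of Theorem 1.6.** The first assertion follows from Proposition 3.2.1(i) and Theorem 1.3.

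For the second, by (2.4.1) it suffices to cover $\Phi(\mathscr N\setminus\mathscr N^\circ)$ over each coordinate neighborhood. Let $(y,z)\in\mathscr N\setminus\mathscr N^\circ$. Pairs with $z=0$ are mapped into $S$, which has dimension at most $n-1$. So let $z\ne0$. The hypothesis on dimensions then gives $\Omega(y)\ne\emptyset$. One of the conditions (a), (b), (c) of Theorem 2.3.1 fails.

If (a) fails, then $y+z$ lies in the medial axis, and Proposition 2.1.1(v) applies.

If (b) fails, then $K$ is not convex, so $p\ge3$. By Lemma 2.2.1(ii), the largest eigenvalue $\lambda(y,z)$ of $C(y,z)$ equals 1. The function $\lambda$ is locally Lipschitz and positively homogeneous in $z$. Hence $y+z$ lies in the image of the locally Lipschitz map $(y,e)\mapsto y+e/\lambda(y,e)$. This map is defined on the open subset $\{\lambda>0\}$ of the unit normal bundle, which has dimension $n-1$.

Suppose that (c) fails, and write $y=y(\xi_0)$, $z=z(\xi_0,\zeta_1)$. Then $\Theta(\xi_0)\ne\emptyset$. By Proposition 3.2.1(ii), the function
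$$h(\xi,\zeta)=\max\{\zeta\cdot\theta:\theta\in\Theta(\xi)\}$$
is defined and locally Lipschitz throughout the chart, and it is sublinear in $\zeta$. The vector $z$ lies in the closure of $\Omega(y)$, so stability gives $h(\xi_0,\zeta_1)\le0$. As (c) fails, $h(\xi_0,\zeta_1)=0$. Stability also gives $h(\xi_0,\zeta_0)<0$ for any $\zeta_0$ with $z(\xi_0,\zeta_0)\in\Omega(y)$. So $h(\xi,\zeta_0)\le-\delta<0$ for $\xi$ near $\xi_0$.

Consider two zeros $(\xi,\omega+s\zeta_0)$ and $(\xi',\omega'+s'\zeta_0)$ of $h$ near $(\xi_0,\zeta_1)$, with $\omega,\omega'\perp\zeta_0$ and $s\ge s'$. By sublinearity,
$$0\le h(\xi,\omega+s'\zeta_0)-\delta(s-s')\le\operatorname{Lip}(h)\big(|\xi-\xi'|+|\omega-\omega'|\big)-\delta(s-s').$$
Thus the zero set of $h$ near $(\xi_0,\zeta_1)$ is a Lipschitz graph over a subset of $\mathbf R^{n-1}$. Countably many such neighborhoods cover all the pairs under consideration. The map $(\xi,\zeta)\mapsto y(\xi)+z(\xi,\zeta)$ is of class 1, and the proof is complete. □

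# Chapter 4. Projection onto a convex set with an unstable edge

We prove Theorem 1.7(i). Throughout this chapter $\mu(t)/t\to\infty$ as $t\downarrow0$.

## 4.1 The set K

Let $\Lambda\subset[0,1]$ be a nonempty compact nowhere dense set without isolated points. Let $I_1,I_2,\dots$ be the bounded components of $\mathbf R\setminus\Lambda$. Every neighborhood of a point of $\Lambda$ contains some $I_m$. Choose functions $\varphi_m:\mathbf R\to[0,1]$ of class $\infty$, with compact support in $I_m$ and maximum 1, and put
$$\sigma=1+\sum_m\varphi_m .$$
Then $\sigma=1$ on $\Lambda$, and $\sigma$ takes every value in $[1,2]$ on each $I_m$.

Let $\psi_1,\psi_2,\dots$ list the functions $\varphi_m/m$, the $m$-th one repeated $m$ times. Thus $\sum_j\psi_j=\sigma-1$ and $\sup\psi_j\to0$. Let $A_j>0$ bound $\psi_j$ and its derivatives of order at most $j+2$. Choose $\delta_j>0$ with $\mu(t)\ge2^jA_jt$ for $0<t\le\delta_j$. Then choose $\tau_j>0$ with
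$$\tau_{j+1}\le\tau_j/2,\qquad A_j\tau_j\le2^{-j}\min\{1/3,\mu(\delta_j)\}.$$
Distinguishing $t\le\delta_j$ from $t>\delta_j$ in each term, we obtain
$$\sum_jA_j\tau_j\le\frac13,\qquad\sum_jA_j\min\{t,\tau_j\}\le\mu(t)\quad(t>0).\tag{4.1.1}$$

For $a\in\mathbf R$ and $t\ge0$ define
$$F(a,t)=t+\sum_j\psi_j(a)\,\tau_j\,(1-e^{-t/\tau_j}),$$
and let
$$K=\{x\in\mathbf R^3:x_2\ge x_1^2,\ x_3\le F(x_1,x_2-x_1^2)\}.$$

The function $F$ is continuous. It is of class $\infty$ for $t>0$: on $t\ge t_0>0$, any fixed derivative of the $j$-th term is $O(A_j\tau_j)$, because $\tau^{-i}e^{-t_0/\tau}$ is bounded in $\tau>0$. Denoting partial derivatives by subscripts, we have
$$1\le F_t\le2,\qquad t\le F\le2t,\qquad|F_a|\le\sum_jA_j\min\{t,\tau_j\}.\tag{4.1.2}$$
As $t\downarrow0$, both $F_t$ and $F/t$ tend to $\sigma(a)$, and $F_a\to0$ uniformly in $a$.

**4.1.1 Proposition.** *The set $K$ is closed and convex.*

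**Proof** It suffices to show that $F(x_1,x_2-x_1^2)$ is concave on $\{x_2>x_1^2\}$. Its second derivative in the direction $(\alpha,\beta)$ is
$$F_{aa}\alpha^2+2F_{at}\alpha\chi+F_{tt}\chi^2-2F_t\alpha^2,\qquad\chi=\beta-2x_1\alpha .$$
The $j$-th term of the series contributes to the first three summands the amount
$$\psi_j''\tau_j(1-e^{-t/\tau_j})\alpha^2+e^{-t/\tau_j}\big(2\psi_j'\alpha\chi-\psi_j\chi^2/\tau_j\big).$$
Since $\psi_j\ge0$ on $\mathbf R$, Taylor's formula gives $(\psi_j')^2\le2A_j\psi_j$. Maximizing over $\chi$, we see that the last bracket is at most $2A_j\tau_j\alpha^2$. The whole contribution is thus at most $3A_j\tau_j\alpha^2$. By (4.1.1) and $F_t\ge1$, the second derivative is at most $\alpha^2-2\alpha^2\le0$. □

## 4.2 The normal cones of K

Let $e_1,e_2,e_3$ be the standard basis and put
$$y(a)=(a,a^2,0),\qquad\nu(a)=(2a,-1,0).$$
The boundary of $K$ consists of three parts:

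* the edge $\Gamma=\{y(a):a\in\mathbf R\}$, whose normal plane at $y(a)$ is spanned by $e_3$ and $\nu(a)$;
* the wall $\{y(a)-se_3:a\in\mathbf R,\ s>0\}$, with outer normal $\nu(a)$;
* the roof, formed by the points $w(a,t)=(a,a^2+t,F(a,t))$ with $t>0$, with outer normal
$$N(a,t)=e_3+F_t\,\nu(a)-F_a\,e_1 .$$

**4.2.1 Proposition.** *We have*
$$\operatorname{Nor}^+(K,y(a))=\{\alpha e_3+\beta\nu(a):\alpha\ge0,\ \beta\ge\sigma(a)\alpha\}.$$
*Consequently $T_0$ is the interior of $K$, $T_1$ is the union of the wall and the roof, $T_2=\Gamma$ and $T_3=\emptyset$. All $\mathbf A_r$ hold with $p=\infty$, and $\mathbf B_2$ fails at $y(a)$ exactly when $a\in\Lambda$.*

**Proof** The vectors $\nu(a)$ and $e_3+\sigma(a)\nu(a)$ are limits of normals to the wall and to the roof. Since $K$ is convex, they are normal at $y(a)$.

Conversely, a normal at $y(a)$ is orthogonal to $\Gamma$, so it has the form $\alpha e_3+\beta\nu(a)$. Testing it against $y(a)-e_3$ gives $\alpha\ge0$. Testing it against $w(a,t)$ gives $\alpha F(a,t)\le\beta t$, whence $\beta\ge\sigma(a)\alpha$.

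By this formula, $\mathbf B_2$ holds at $y(a)$ if $\sigma$ is continuous at $a$, which is so for $a\notin\Lambda$. If $a\in\Lambda$, then $e_3+\frac32\nu(a)$ lies in the relative interior of the cone, while $e_3+\frac32\nu(a')$ is not normal at the points $y(a')$ with $\sigma(a')=2$. Such points accumulate at $y(a)$. □

**4.2.2 Proposition.** *The strata $T_r$ satisfy $\mathbf V_\mu$ and are Whitney regular.*

**Proof** Only the pair formed by the roof and the edge needs an argument. Indeed, normals vanish at interior points. The wall lies with $\Gamma$ in a smooth cylinder, and the normal at a point $w$ of the wall is orthogonal to $\Gamma$ at $\pi w$.

Let $w=w(a,t)$ and $\delta=|w-\pi w|$. As $\Gamma\subset\{x_3=0\}$, we have $\delta\ge F\ge t$. Also $|\pi w-y(a)|\le2|w-y(a)|\le5t$. Since $|N|\ge1$, relations (4.1.1) and (4.1.2) give, locally,
$$|Q(\pi w)N|\le|F_a|+c\,\delta|N|\le(\mu(\delta)+c\,\delta)|N| .$$
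For small $\delta$ we have $\delta\le\mu(\delta)$, and $\mathbf V_\mu$ follows.

For Whitney regularity, note that $|w-y(a')|\ge\max\{t,|a-a'|\}$ and
$$N\cdot(w-y(a'))=(F-tF_t)-F_a\,(a-a')+F_t\,(a-a')^2 .$$
It therefore suffices to show that $(F-tF_t)/t\to0$ uniformly in $a$ as $t\downarrow0$. We have
$$\frac{F-tF_t}{t}=\sum_j\psi_j(a)\,q(t/\tau_j),\qquad q(s)=\frac{1-e^{-s}}s-e^{-s},$$
and $0\le q(s)\le\min\{s,1/s\}$. Since $\tau_{j+1}\le\tau_j/2$, it follows that $\sum_jq(t/\tau_j)\le4$. For any $J$ the sum is thus at most
$$t\sum_{j\le J}\tau_j^{-1}+4\sup_{j>J}\sup\psi_j .$$
Let $t\downarrow0$ and then $J\to\infty$. □

## 4.3 Points without a derivative

Put $X(a,s,\alpha)=y(a)+\alpha(e_3+s\nu(a))$. For $s,\alpha>0$ the jacobian of $X$ is $-\alpha(1+2\alpha s+4a^2)\ne0$, so $X$ is a local diffeomorphism there.

**4.3.1 Theorem.** *The closure of the set of points where $P$ is not differentiable contains $X(\Lambda\times(1,2)\times(0,\infty))$.*

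**Proof** Let $a\in I_m$ and $\alpha>0$, and suppose that $P$ is differentiable at $x=X(a,\sigma(a),\alpha)$. The derivative $\mathrm DP(x)$ is symmetric [7; Proposition 2.2]. The map $P$ is constant on $x+\operatorname{Nor}^+(K,y(a))$, so $\mathrm DP(x)$ vanishes on this cone, and hence on its span $\operatorname{Nor}(\Gamma,y(a))$. By symmetry, the range of $\mathrm DP(x)$ is tangent to $\Gamma$.

Over $I_m$ the series for $F$ has finitely many nonzero terms. The curve $x(t)=w(a,t)+\alpha N(a,t)$ is therefore smooth up to $t=0$, and $x(0)=x$. Differentiating $P(x(t))=w(a,t)$ from the right at $0$ gives
$$\mathrm DP(x)\,\dot x(0)=(0,1,\sigma(a)).$$
This vector is not tangent to $\Gamma$, a contradiction.

Finally, let $a\in\Lambda$ and $1<s<2$. There are points $a_i\to a$ in the intervals $I_m$ with $\sigma(a_i)=s$. So $X(a,s,\alpha)$ is a limit of points of nondifferentiability. □

**4.3.2 Proof of Theorem 1.7(i).** Take $\Lambda$ of positive measure. For $n=3$ the assertion follows from Propositions 4.1.1, 4.2.1, 4.2.2 and Theorem 4.3.1. For $n>3$ use $K\times\mathbf R^{n-3}$, which inherits all the stated properties. □

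**4.3.3 Remarks.**

(i) Let $2\le r\le n-1$. The set $K\times\mathbf R^{n-r-1}\times\{0\}\subset\mathbf R^n$ satisfies all the manifold assumptions of [16] and violates $\mathbf B_r$. For $r=0$ and $r=n$ the implication $\mathbf A_r\Rightarrow\mathbf B_r$ is trivial, and for $r=1$ it is [16; Remark 1.5]. So for convex sets the implication holds exactly when $r\in\{0,1,n\}$.

(ii) Take $\Lambda$ of measure zero and Hausdorff dimension 1. The theorem of [16] does not apply, but Corollary 1.4 shows that $E$ is null. By Theorem 4.3.1, the complement of any open set on which $P$ is differentiable has Hausdorff dimension 3. Thus, for $n\ge3$, measure zero in Theorem 1.3(ii) cannot be improved to dimension less than $n$.

# Chapter 5. Projection onto a union of curves

We prove Theorem 1.7(ii). The example also shows why $\mathbf B_r$ cannot be carried over literally to nonconvex sets: its normal cones are constant along the critical stratum.

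Assume that $\limsup_{t\downarrow0}\mu(t)/t=\infty$. Take $\Lambda$, $I_m$ and $\varphi_m$ as in Section 4.1, with $\Lambda$ of positive measure. Let $\ell_m>0$ be the distance from the support of $\varphi_m$ to $\mathbf R\setminus I_m$. Choose $t_m$ strictly decreasing to $0$ with
$$t_m\le\ell_m^2,\qquad t_m\sup|\varphi_m'|\le\mu(t_m).$$
Let $K\subset\mathbf R^3$ be the union of the axis $S=\mathbf R\times\{(0,0)\}$ and the curves
$$\Gamma_m=\{(a,\ t_m\cos\varphi_m(a),\ t_m\sin\varphi_m(a)):a\in\mathbf R\}.$$
The set $K$ is closed. Its connected components are $S$ and the $\Gamma_m$, and we take them as strata.

**5.1 Proposition.** *Assumption $\mathbf V_\mu$ holds. For every $y\in S$,*
$$\operatorname{Nor}^+(K,y)=\{z:z_1=0,\ z_2\le0\}.$$
*The point $(a,0,0)$ is not stable if $a\in\Lambda$.*

**Proof** Near each point of $\Gamma_m$ the set $K$ coincides with $\Gamma_m$, so $\mathbf V_\mu$ needs to be checked only along $S$. A normal $v$ at $w\in\Gamma_m$ is orthogonal to $\Gamma_m$. Hence $|v_1|\le t_m\sup|\varphi'_m|\,|v|\le\mu(t_m)|v|$, while $|w-\pi w|=t_m$.

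Let $y=(a,0,0)$. We have $y+t_me_2\in K$ for all large $m$, so every normal at $y$ satisfies $z_1=0$ and $z_2\le0$.

Conversely, take such a $z$ and a point $w\in\Gamma_m$. If $\varphi_m(w_1)=0$, then $z\cdot(w-y)\le0$. Otherwise $z\cdot(w-y)\le|z|t_m$. In that case $t_m\le\ell_m^2\le|w-y|^2$ if $a\notin I_m$, and $t_m\le|w-y|^2/t_m$ for the at most one $m$ with $a\in I_m$. So a positive multiple of $z$ satisfies (2.1.1).

If $a\in\Lambda$, the maximum points of the $\varphi_m$ accumulate at $a$. Therefore $u=(0,\cos1,\sin1)$ belongs to $H(y)$. The vector $z=(0,-1,1)$ lies in $\Omega(y)$, and $z\cdot u=\sin1-\cos1>0$. □

**5.2 Proof of Theorem 1.7(ii).** By Proposition 5.1 and Theorem 1.3, $E$ has positive measure. If an open ball misses the medial axis, then $P$ is continuous on it and maps it into one component of $K$, so the ball lies in $W$. Hence $E$ is the closure of the medial axis. For $n>3$ use $K\times\mathbf R^{n-3}$. □

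# Chapter 6. References

1. Bolte, J.; Daniilidis, A.; Lewis, A. S.: *Generic optimality conditions for semialgebraic convex programs* Math. Oper. Res. **36** (2011) 55–70
2. Crasta, G.; Malusa, A.: *The distance function from the boundary in a Minkowski space* Trans. Amer. Math. Soc. **359** (2007) 5725–5759
3. Davis, D.; Drusvyatskiy, D.; Jiang, L.: *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization* arXiv:2108.11832
4. Drusvyatskiy, D.; Ioffe, A. D.; Lewis, A. S.: *Generic minimizing behavior in semialgebraic optimization* SIAM J. Optim. **26** (2016) 513–534
5. Drusvyatskiy, D.; Lewis, A. S.: *Optimality, identifiability, and sensitivity* Math. Program. **147** (2014) 467–498
6. Dudek, E.; Holly, K.: *Nonlinear orthogonal projection* Ann. Polon. Math. **59** (1994) 1–31
7. Fitzpatrick, S.; Phelps, R. R.: *Differentiability of the metric projection in Hilbert space* Trans. Amer. Math. Soc. **270** (1982) 483–501
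8. Hang, N. T. V.; Sarabi, E.: *A fresh look into variational analysis of $C^2$-partly smooth functions* arXiv:2411.00655
9. Hare, W. L.; Lewis, A. S.: *Identifying active constraints via partial smoothness and prox-regularity* J. Convex Anal. **11** (2004) 251–266
10. Hironaka, H.: *Normal cones in analytic Whitney stratifications* Publ. Math. IHÉS **36** (1969) 127–138
11. Holmes, R. B.: *Smoothness of certain metric projections on Hilbert space* Trans. Amer. Math. Soc. **184** (1973) 87–100
12. Li, Y. Y.; Nirenberg, L.: *The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton–Jacobi equations* Comm. Pure Appl. Math. **58** (2005) 85–146
13. Mantegazza, C.; Mennucci, A. C.: *Hamilton–Jacobi equations and distance functions on Riemannian manifolds* Appl. Math. Optim. **47** (2003) 1–25
14. Orro, P.; Trotman, D.: *Cône normal et régularités de Kuo–Verdier* Bull. Soc. Math. France **130** (2002) 71–85
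15. Schneider, R.: *Convex bodies: the Brunn–Minkowski theory, Second edition* Cambridge, Cambridge University Press (2014)
16. Šilhavý, M.: *Differentiability of the metric projection onto a convex set with singular boundary points* J. Convex Anal. **22** (2015) 969–997. Statement numbers refer to Preprint 33-2014, Institute of Mathematics, Prague.
17. Trotman, D.; Valette, G.: *On the local geometry of definably stratified sets* arXiv:1701.05087
18. Verdier, J.-L.: *Stratifications de Whitney et théorème de Bertini–Sard* Invent. Math. **36** (1976) 295–312
19. Zajíček, L.: *On the differentiation of convex functions in finite and infinite dimensional spaces* Czechoslovak Math. J. **29** (1979) 340–348
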